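# A Short Proof of Honest Adaptation Bounds in Binary IV Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of *Honest Adaptation in Binary IV Models*. The theorem concerns confidence sets for an overlap-weighted complier effect in a binary monotone instrumental-variable model with fixed overlap and interiority bounds. The scalar covariate is uniform, three nuisance means have known cellwise Hölder smoothness $\beta$, and the identifying denominator lies in $[\lambda,2\lambda]$ with $0<\lambda\le1/32$. For every $n\ge2$ and $0<\beta\le1/4$, at fixed coverage error, the optimal expected diameter has order $\min\{1,n^{-4\beta/(4\beta+1)}/\lambda\}$, both in the worst case and at one law with constant nuisance means. The lower bound applies Cauchy–Schwarz to each point of an interval of false targets. The upper bound differences observations that share a bin and controls the diameter by one inequality valid in every sample. The proof needs no total-variation bound, projection operator, U-statistic decomposition, or separate treatment of a badly estimated denominator. It improves both constants and also yields the oracle benchmark. The tools are classical, and the IV-compatible perturbation comes from the original paper.

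## 1 Introduction and Related Literature

### 1.1 The question: how much argument does the rate require?

Suppose the nuisance means of an instrumental-variable model happen to be constant, but a confidence set must remain valid when they are merely Hölder continuous. How short can the set be? The paper *Honest Adaptation in Binary IV Models*, cited below as HA, answers this for a binary model with a uniform covariate and identification strength of order $\lambda$. For known smoothness $\beta<1/4$, its Theorem 3.1 shows that the optimal expected diameter has order $q_\beta$ below. Its Proposition 3.2 shows that an oracle, told that the means depend only on a fixed two-cell summary, achieves $q_0$:

$$
q_\beta=\min\Big\{1,\frac{n^{-4\beta/(4\beta+1)}}{\lambda}\Big\},
\qquad
q_0=\min\Big\{1,\frac{n^{-1/2}}{\lambda}\Big\}.
\tag{1.1}
$$

HA outlines the proofs in its Section 4 and completes them in a supplement. Our comparisons refer to that outline. We show that a few second-moment calculations suffice for a complete proof.

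### 1.2 A shorter argument and its contribution

Three changes produce the simplification.

First, HA places two target values in the confidence set simultaneously. This requires a total-variation distance below $1-2\alpha$, where $\alpha$ is the coverage error, and so the alternatives must be tuned to $\alpha$. We treat one false target at a time. Any fixed bound on the second moment of a likelihood ratio is then enough, and the alternatives do not involve $\alpha$. We also replace the polynomial bump by the distance to the nearest integer, whose Hölder bound is immediate.

Second, HA analyzes a projection estimator through its projection residuals and a decomposition with a degenerate component. We average products of within-bin differences. The bias is read directly from the Hölder condition. The variance bound uses only the probability that two, or three, observations share a bin.

Third, HA inverts an inequality whose radius depends on the candidate value, which can give a disconnected set. It then bounds the diameter separately according to whether the denominator is well estimated. We use a constant radius $R$, which always gives an interval $C\subseteq[-1,1]$. If $\hat\Lambda$ estimates the denominator $\Lambda$, then in every sample

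$$
\Lambda\operatorname{diam}(C)\le 2R+2|\hat\Lambda-\Lambda|.
\tag{1.2}
$$

Taking expectations finishes the upper bound.

### 1.3 Relation to existing results

The theorem, the reference law, the number of bins, and the perturbation (4.2) with its feasibility condition $h^2\le c$ are all taken from HA. We prove every property of them that we use. Bounding the second moment of a random-sign mixture by a hyperbolic cosine is Ingster's method (Ingster and Suslina, 2003), and HA bounds the same second moment. Robins et al. (2009) use mixtures to obtain this exponent for expected conditional covariance.

Relating expected length to the probability of covering false values is due to Ghosh (1961) and Pratt (1961). Lemma 4.1 is a discrete form of their identity combined with Cauchy–Schwarz. Low (1997) and Cai and Low (2004) develop length bounds at a given law, or on a subclass, under a wider coverage requirement.

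Within-bin differencing appears in Robins et al. (2008, Section 4), for estimating a constant conditional variance. Aronow and Lopatto (2026, Appendix C) analyze a similar estimator. Müller et al. (2003) and Shen et al. (2020) average over all close pairs, and Ahn and Powell (1993) use pairwise differences with instruments. In the present model the uniform design gives every observation the same chance of being matched. We can therefore use a nonrandom normalization, and the conditional covariance need not be constant or smooth.

Inverting a linear moment to cover a ratio goes back to Anderson and Rubin (1949) and Fieller (1954). Li et al. (2011) do so under low regularity. Huang (2026, Section 7.2), in a bunching model, bounds a diameter by comparing two accepted values and then controlling the probability of a small estimated density. Inequality (1.2) begins with the same comparison but needs no exceptional event.

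### 1.4 Scope and organization

Our contribution is the proof, together with the modest strengthening it gives. We keep the known uniform design, the fixed summary, and the known smoothness index. Section 2 specifies the model and Section 3 states the results. Section 4 proves them in full, without invoking any result of HA. Sections 5 and 6 discuss consequences and limitations.

## 2 Model, Target, and Honest Inference

### 2.1 Observations and instrumental-variable restrictions

The data are $n\ge2$ independent copies of $(Y,D,Z,X)\sim P$, with $Y,D,Z\in\{0,1\}$ and $X$ uniform on $[0,1]$. Let $\zeta,\pi,\rho$ be the conditional means of $Z,D,Y$ given $X$. Put

$$
r_{dy|z}(x)=P(D=d,Y=y\mid Z=z,X=x),\qquad \Gamma_{dy}=r_{dy|d}-r_{dy|1-d}.
$$

Overlap, interiority, and monotonicity are the requirements

$$
\tfrac14\le\zeta\le\tfrac34,\qquad r_{dy|z}\ge\tfrac1{16},\qquad \Gamma_{dy}\ge0,
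\tag{2.1}
$$

for all $d,y,z\in\{0,1\}$ and almost every $x$. These are the defining inequalities (2.2) of HA, whose Section 2 explains their potential-outcome meaning.

### 2.2 Target parameter

The target is

$$
\tau=\frac N\Lambda,\qquad N=E[\operatorname{Cov}(Z,Y\mid X)],\qquad \Lambda=E[\operatorname{Cov}(Z,D\mid X)].
$$

Since $Z$ is binary,

$$
\frac{\operatorname{Cov}(Z,Y\mid X)}{\zeta(1-\zeta)}=\Gamma_{11}-\Gamma_{01},
\qquad
\frac{\operatorname{Cov}(Z,D\mid X)}{\zeta(1-\zeta)}=\Gamma_{10}+\Gamma_{11}=\Gamma_{00}+\Gamma_{01}.
$$

Thus (2.1) gives $|N|\le\Lambda$, and $\tau\in[-1,1]$ whenever $\Lambda>0$.

### 2.3 The large model and its simple submodel

The summary $S(X)=\mathbf 1\{X\ge1/2\}$ has two cells. On cell $s$, use the coordinate $u=2x-s$. Fix $\lambda\in(0,1/32]$, which may vary with $n$. The large model $\mathcal P_1$ consists of the laws satisfying (2.1), $\lambda\le\Lambda\le2\lambda$, and, for suitable versions of $f=\zeta,\pi,\rho$,

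$$
|f(x)-f(x')|\le2|u-u'|^\beta\quad\text{whenever $x,x'$ lie in the same cell.}
\tag{2.2}
$$

The additional sup-norm bound in HA is automatic for these functions. The simple model $\mathcal P_0\subseteq\mathcal P_1$ requires $\zeta,\pi,\rho$ to be constant on each cell.

### 2.4 Honest confidence sets and diameter risk

A procedure returns a closed set $C\subseteq[-1,1]$ whose diameter and coverage events $\{t\in C\}$ are measurable. It may use independent auxiliary randomness with a fixed law, and all expectations include that randomness. The set may be disconnected or empty, with $\operatorname{diam}(\emptyset)=0$.

The procedure is *honest over* $\mathcal B$ if $\mathbb P_P\{\tau(P)\in C\}\ge1-\alpha$ for every $P\in\mathcal B$. For $\mathcal A\subseteq\mathcal B$, write

$$
\mathcal L(\mathcal A;\mathcal B)=\inf_{C\text{ honest over }\mathcal B}\ \sup_{P\in\mathcal A}\mathbb E_P[\operatorname{diam}(C)].
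$$

## 3 Main Results and the Oracle Benchmark

### 3.1 The reference law

Let $c=6\lambda\le3/16$, and write $\sigma_b=2b-1$ for a binary value $b$. The reference law is

$$
P^*(Z=z,D=d,Y=y\mid X=x)=\frac{1+c\sigma_z\sigma_d}{8}.
$$

Its three nuisance means equal $1/2$, and it lies in $\mathcal P_0$ by the case $t=0$ of Section 4.1. We write $\mathbb P_*$ and $\mathbb E_*$ for sampling from it.

### 3.2 Honest adaptation at the simple law

**Theorem 3.1 (Honest adaptation and matching diameter).** *In the model of Section 2, let $\alpha\in(0,1)$, $\beta\in(0,1/4]$, $n\ge2$, and $0<\lambda\le1/32$.*

*(i) Every procedure honest over $\mathcal P_1$ satisfies*

$$
\mathbb E_*[\operatorname{diam}(C)]\ge\frac{(1-\alpha)^2}{24}\,q_\beta .
$$

*(ii) There is a possibly empty interval $C$, computed from the data, $\alpha$, and $\beta$ alone, that is honest over $\mathcal P_1$ and satisfies*

$$
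\sup_{P\in\mathcal P_1}\mathbb E_P[\operatorname{diam}(C)]\le\Big(6+\frac{12}{\sqrt\alpha}\Big)q_\beta .
$$

*Consequently, since $\{P^*\}\subseteq\mathcal P_0\subseteq\mathcal P_1$,*

$$
\frac{(1-\alpha)^2}{24}\,q_\beta
\le\mathcal L(\{P^*\};\mathcal P_1)
\le\mathcal L(\mathcal P_0;\mathcal P_1)
\le\mathcal L(\mathcal P_1;\mathcal P_1)
\le\Big(6+\frac{12}{\sqrt\alpha}\Big)q_\beta .
$$

HA's Theorem 3.1 assumes $\alpha<1/2$ and $\beta<1/4$, and has constants $2(1-2\alpha)^2/3465$ and $16(4+2\sqrt{42/\alpha})$. On that range our lower constant is larger by a factor of at least $72$, and our upper constant is smaller by a factor of at least $10$. The statement above therefore implies the original in full.

### 3.3 The oracle benchmark

**Proposition 3.2 (Simple-model oracle).** *For $\alpha\in(0,1)$, $n\ge2$, and $0<\lambda\le1/32$,*

$$
\frac{(1-\alpha)^2}{24}\,q_0
\le\mathcal L(\{P^*\};\mathcal P_0)
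\le\mathcal L(\mathcal P_0;\mathcal P_0)
\le\Big(2+\frac4{\sqrt\alpha}\Big)q_0 .
$$

## 4 Proofs and Attaining Procedure

Both halves of the theorem use the same bins. Put

$$
m=n^{2/(4\beta+1)},\qquad J=\lceil m\rceil,\qquad \varepsilon=m^{-2\beta},
$$

so that $q_\beta=\min\{1,\varepsilon/\lambda\}$. Since $\beta\le1/4$ and $m\le J\le2m$,

$$
n\le m=n^2\varepsilon^2,\qquad \varepsilon/2\le J^{-2\beta}\le\varepsilon .
\tag{4.1}
$$

Divide $[0,1]$ into $2J$ equal bins, and let $b(x)$ be the index of the bin containing $x$. Each bin lies in one summary cell and has length $1/J$ in the coordinate $u$.

### 4.1 The full-model lower bound

**Lemma 4.1.** *Let $C$ be honest over $\mathcal B$, and let $\Delta>0$. Suppose that for each $t\in[0,\Delta]$ there are finitely many laws in $\mathcal B$, all with target $-t$, whose sample likelihood ratios with respect to $P^*$ have an average $L$ satisfying $\mathbb E_*L^2\le2$. Then $\mathbb E_*[\operatorname{diam}(C)]\ge(1-\alpha)^2\Delta/2$.*

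*Proof.* Average the coverage requirement over these laws and apply Cauchy–Schwarz:

$$
(1-\alpha)^2\le\big(\mathbb E_*[L\,\mathbf 1\{-t\in C\}]\big)^2\le2\,\mathbb P_*\{-t\in C\}.
$$

For every positive integer $K$, counting grid points gives

$$
\operatorname{diam}(C)\ge\frac\Delta K\Big(\sum_{k=1}^K\mathbf 1\{-k\Delta/K\in C\}-1\Big).
$$

Take expectations and let $K\to\infty$. ∎

*Proof of Theorem 3.1(i).* We verify the hypothesis of the lemma with $\Delta=q_\beta/12$. Fix $t\in[0,\Delta]$ and put $\delta=\sqrt{12ct}$, so that $\delta^2\le\min\{c,6\varepsilon\}$. For $v\in\{-1,1\}^{2J}$, let $P_v$ have uniform $X$ and conditional probabilities

$$
p_v(z,d,y\mid x)=\frac{1+c\sigma_z\sigma_d+h_v(x)(\sigma_z+\sigma_y)}8,
\qquad
h_v(x)=\delta\,v_{b(x)}\operatorname{dist}(2Jx,\mathbb Z).
\tag{4.2}
$$

Because $\int_0^1\operatorname{dist}(x,\mathbb Z)^2\,dx=1/12$,

$$
\int_0^1h_vh_w=\frac{ct}{2J}\sum_{j=1}^{2J}v_jw_j .
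\tag{4.3}
$$

*Each $P_v$ lies in $\mathcal P_1$ and has target $-t$.* Write $h=h_v$. We have $h^2\le\delta^2/4\le c/4$, and in particular $|h|\le1/4$. The probabilities in (4.2) are thus positive and sum to one. Reading off their coefficients gives

$$
\zeta=\rho=\frac{1+h}2,\qquad \pi=\frac12,\qquad
\operatorname{Cov}(Z,D\mid X)=\frac c4,\qquad
\operatorname{Cov}(Z,Y\mid X)=-\frac{h^2}4 .
$$

Hence overlap holds, $\Lambda=3\lambda/2$, and $\tau=-t$ by (4.3). Dividing (4.2) by $(1+h\sigma_z)/2$ gives the rest of (2.1):

$$
r_{dy|z}=\frac14+\frac{c\sigma_z\sigma_d+h\sigma_y}{4(1+h\sigma_z)}\ge\frac14-\frac7{48}>\frac1{16},
\qquad
\Gamma_{dy}=\frac{c-h^2\sigma_d\sigma_y}{2(1-h^2)}\ge0 .
$$

Finally, $h$ is continuous, is bounded by $\delta/2$, and has slopes $\pm\delta J$ in the coordinate $u$. Within a cell, therefore,

$$
|h(x)-h(x')|\le\delta\min\{1,J|u-u'|\}\le\delta J^\beta|u-u'|^\beta\le4|u-u'|^\beta,
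$$

since $\delta^2J^{2\beta}\le12$ by (4.1). This proves (2.2).

*The second moment is at most two.* The likelihood ratio of one observation is $1+h_v(X)G$, where $G=(\sigma_Z+\sigma_Y)/(1+c\sigma_Z\sigma_D)$. Under $P^*$, the variable $G$ is independent of $X$, with $\mathbb E_*G=0$ and $\mathbb E_*G^2=2/(1-c^2)$. By (4.3), $ct\le\varepsilon/2$, and $1-c^2\ge3/4$,

$$
0\le\mathbb E_*\big[(1+h_vG)(1+h_wG)\big]=1+a\sum_jv_jw_j,
\qquad a=\frac{ct}{(1-c^2)J}\le\frac{2\varepsilon}{3J}.
$$

Let $L$ be the average over $v$ of the sample likelihood ratios. Expand $L^2$ using independent uniform sign vectors $v,w$. The inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$ give

$$
\mathbb E_*L^2=E_{v,w}\Big(1+a\sum_jv_jw_j\Big)^n\le(\cosh na)^{2J}\le e^{Jn^2a^2}\le e^{4/9}<2,
$$

where we used $n^2\varepsilon^2\le J$. Lemma 4.1 now gives (i). ∎

### 4.2 The full-model upper bound

**Lemma 4.2.** *Let $\Lambda>0$ and $\tau=N/\Lambda\in[-1,1]$. Suppose $\hat N$ and $\hat\Lambda$ each have root mean squared error at most $\eta>0$. Put $R=2\eta/\sqrt\alpha$. The interval*

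$$
C=\{t\in[-1,1]:|\hat N-t\hat\Lambda|\le R\}
$$

*covers $\tau$ with probability at least $1-\alpha$, and $\mathbb E[\operatorname{diam}(C)]\le(2+4/\sqrt\alpha)\,\eta/\Lambda$.*

*Proof.* The variable $\hat N-\tau\hat\Lambda=(\hat N-N)-\tau(\hat\Lambda-\Lambda)$ has $L^2$ norm at most $2\eta$, so Markov's inequality gives coverage. If $t,t'\in C$, then $|\hat\Lambda|\,|t-t'|\le2R$ and $|t-t'|\le2$. Hence

$$
\Lambda|t-t'|\le\big(|\hat\Lambda|+|\hat\Lambda-\Lambda|\big)|t-t'|\le2R+2|\hat\Lambda-\Lambda| .
$$

This is (1.2), which also holds when $C$ is empty. Take expectations. ∎

*Proof of Theorem 3.1(ii).* Fix $P\in\mathcal P_1$ and $V\in\{Y,D\}$. Write $\mu(X)=E[V\mid X]$, $g(X)=\operatorname{Cov}(Z,V\mid X)$, and $M=E[g(X)]$. Estimate $M$ by

$$
\hat M=\binom n2^{-1}\sum_{i<j}H_{ij},\qquad
H_{ij}=J\,I_{ij}\,(Z_i-Z_j)(V_i-V_j),\qquad
I_{ij}=\mathbf 1\{b(X_i)=b(X_j)\}.
$$

The choices $V=Y$ and $V=D$ define $\hat N$ and $\hat\Lambda$.

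*Bias.* Independence of the two observations gives

$$
\mathbb E[H_{12}\mid X_1,X_2]
=J I_{12}\Big[g(X_1)+g(X_2)+\{\zeta(X_1)-\zeta(X_2)\}\{\mu(X_1)-\mu(X_2)\}\Big].
$$

Given either $X_1$ or $X_2$, the mean of $JI_{12}$ is $1/2$. The first two terms therefore contribute exactly $M$ to $\mathbb E\hat M$. When $I_{12}=1$, the last product is at most $4J^{-2\beta}$ in absolute value, by (2.2). Thus $|\mathbb E\hat M-M|\le2J^{-2\beta}\le2\varepsilon$.

*Variance.* Since $|H_{ij}|\le JI_{ij}$,

$$
\operatorname{Var}(H_{12})\le J^2\,\mathbb E[I_{12}]=\frac J2,
\qquad
\operatorname{Cov}(H_{12},H_{13})\le\mathbb E[H_{12}H_{13}]\le J^2\,\mathbb E[I_{12}I_{13}]=\frac14 .
$$

Terms indexed by disjoint pairs are independent, and each pair shares one index with $2(n-2)$ others. Therefore

$$
\operatorname{Var}(\hat M)\le\binom n2^{-1}\Big(\frac J2+\frac{n-2}2\Big)=\frac{J+n-2}{n(n-1)}.
\tag{4.4}
$$

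By (4.1) and $J\le m+1$, this is at most $2m/(n^2/2)=4\varepsilon^2$.

Both mean squared errors are thus at most $8\varepsilon^2$, and Lemma 4.2 applies with $\eta=3\varepsilon$. The resulting interval is measurable, because $\hat N$ and $\hat\Lambda$ take finitely many values. It is honest and has expected diameter at most $(6+12/\sqrt\alpha)\varepsilon/\lambda$. Its diameter is also at most $2$, which proves (ii). ∎

### 4.3 The simple-model oracle

*Proof of Proposition 3.2.* For $0\le t\le q_0/12$, take the law with conditional probabilities $\{1+c\sigma_z(\sigma_d-t\sigma_y)\}/8$. Its nuisance means all equal $1/2$, and

$$
r_{dy|z}\ge\frac{1-2c}4>\frac1{16},\qquad
\Gamma_{dy}=\frac c2(1-t\sigma_d\sigma_y)\ge0,\qquad
\Lambda=\frac c4,\qquad \tau=-t .
$$

It therefore lies in $\mathcal P_0$. Since $ct\le1/(2\sqrt n)$, its sample likelihood ratio has second moment

$$
\Big(1+\frac{c^2t^2}{1-c^2}\Big)^n\le e^{1/3}<2 .
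$$

Lemma 4.1 gives the lower bound.

For the upper bound, use the estimators of Section 4.2 with $J=1$. On $\mathcal P_0$ they are unbiased, because $\zeta$ is constant on each of the two bins. The derivation of (4.4) holds for every positive integer $J$ and now bounds their variances by $1/n$. Apply Lemma 4.2 with $\eta=n^{-1/2}$, together with $\operatorname{diam}(C)\le2$. ∎

## 5 Implications and Finite-Sample Limitations

### 5.1 Contraction regimes and further consequences

The contraction regimes of HA follow at once. For fixed $\alpha$ and $\beta<1/4$, along sequences with $n^{-1/2}\ll\lambda\lesssim n^{-4\beta/(4\beta+1)}$, the oracle's expected diameter tends to zero. Every procedure honest over $\mathcal P_1$ has expected diameter bounded away from zero at $P^*$. At the endpoint $\beta=1/4$, which HA excludes, the two rates coincide.

The lower-bound proof gives two further facts. First, all its alternatives have $\Lambda=3\lambda/2$, so the bound persists if that value is disclosed. Second, it shows that each point of $[-q_\beta/12,0]$ belongs to $C$ with $\mathbb P_*$-probability at least $(1-\alpha)^2/2$. If $\mathbf 1\{t\in C\}$ is jointly measurable in $t$ and the sample point, Tonelli's theorem yields Theorem 3.1(i) with Lebesgue measure in place of diameter.

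### 5.2 What the constants do not show

We do not claim that the constants are sharp or that the interval is short in practice. In HA's numerical example, with $\beta=1/8$, $n=10^6$, and $\lambda=1/32$, we have $q_\beta=0.32$. Our upper bound, like the original, then exceeds the trivial value $2$.

## 6 Discussion and Conclusion

Each half of the theorem reduces to a second moment. A bounded second moment for the mixture likelihood ratio forces an honest set to cover every point of an interval of false targets with fixed probability. A second-moment bound for the pairwise-difference estimators gives both coverage and expected diameter.

Uniformity of the covariate enters the upper bound through the constant matching probability. Under another design the same statistic would reweight the conditional covariances and change the target. The argument does not address unknown designs, learned summaries, or unknown smoothness.

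## References

Ahn, H., and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58, 3–29.

Anderson, T. W., and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20, 46–63.

Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T. T., and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32, 1805–1840.

Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B* 16, 175–185.

Ghosh, J. K. (1961). On the relation among shortest confidence intervals of different types. *Calcutta Statistical Association Bulletin* 10, 147–152.

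HA. *Honest Adaptation in Binary IV Models*. Manuscript, cited by its running title.

Huang, K. (2026). Weak identification in bunching designs: Rare events and counterfactual uncertainty. arXiv:2610.40719.

Ingster, Yu. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Li, L., Tchetgen Tchetgen, E., van der Vaart, A., and Robins, J. M. (2011). Higher order inference on a treatment effect under low regularity conditions. *Statistics & Probability Letters* 81, 821–828.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Müller, U. U., Schick, A., and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* 37, 179–188.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

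Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.
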